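# Constrained Efficient Global Optimization with Optimal Violation at Almost Every Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the minimization of a black-box function under black-box constraints $g_i(x)\le b_i$, with all functions in a reproducing kernel Hilbert space. Xu et al. (2023) bound cumulative regret and violation by $O(\gamma_T\sqrt T)$, where $\gamma_T$ is the maximum information gain. We give an algorithm that keeps both at $\tilde O(\sqrt{T\gamma_T})$ on every instance and violates far less at almost every threshold $b$, whatever the functions are. For Matérn-$\nu$ kernels on $[0,1]^d$ we determine how much less. If $\nu>1$ and $\nu\ge d/2$, only boundedly many queries are ever infeasible. For every other $\nu$, the optimal violation at near-minimax regret is $\tilde\Theta(T^{d/(2\nu+d)})$, and we find the whole regret–violation trade-off. Violation is also bounded whenever $\gamma_T$ is polylogarithmic, and this hypothesis cannot be relaxed to any power of $T$.

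## 1 Introduction

Many tuning problems ask for low cost while a second unknown quantity stays below a threshold chosen by the user. An example is the energy use of a building under a limit on discomfort. Every trial then incurs regret if it is suboptimal and violation if it is infeasible.

Without constraints, the regret of kernel methods is well understood. It can be kept at $\tilde O(\sqrt{T\gamma_T})$ (Valko et al., 2013; Li and Scarlett, 2022), which is optimal up to logarithms (Scarlett et al., 2017; Ma and Scarlett, 2026).

Methods with guarantees under constraints fall into three groups. Safe methods never violate, but start from known feasible points, and either compete with a reachable optimum or assume extra structure (Sui et al., 2015; Losalka and Scarlett, 2024). Primal-dual methods let violations cancel against slack (Zhou and Ji, 2022). The third group, closest to this paper, counts every violation. It contains CONFIG (Xu et al., 2023, Theorem 4.3) and the penalty method of Guo et al. (2022), whose regret and violation are of order $\gamma_T\sqrt T$. For linear programs, Gangrade et al. (2024) show that regret and violation cannot both be $o(\sqrt T)$ in the worst case.

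| Method | Regret | Violation | Needs a safe point |
|---|---|---|---|
| Sui et al. | no cumulative bound | none | yes |
| Zhou and Ji | $\tilde O(\gamma_T\sqrt T)$ | bounded only with cancellation | no |
| Xu et al.; Guo et al. | $O(\gamma_T\sqrt T)$ | $O(\gamma_T\sqrt T)$ | no |
| This paper | $\tilde O(\sqrt{T\gamma_T})$ | $\tilde O(\sqrt{T\gamma_T})$ always; $O(1)$ or $\tilde O(\gamma_T)$ at almost every $b$ for the standard kernels | no |

**Our contributions.** Transferring the best unconstrained rate to this problem would still leave a violation bound of order $\sqrt{T\gamma_T}$. For linear, squared exponential and Matérn kernels, we show that so much violation is needed only at a null set of thresholds, and we find the optimal order outside that set (Theorems 4.4 and 5.1). Information gain alone cannot give such a result once it grows polynomially (Theorem 5.2). The main difficulty is that feasible queries are not free. The boundary must be learned from points that are both certified feasible and nearly optimal.

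Several ingredients are borrowed. The worst-case safeguard, which is not our main claim, adapts the independent layers of Auer (2002) and Valko et al. (2013). The phases follow Li and Scarlett (2022), and switching by a budget recalls Wu et al. (2016). Our chains are a form of eluder sequence (Russo and Van Roy, 2013). Generic constraint qualification through Sard's theorem goes back to Spingarn and Rockafellar (1979), and reduction to semialgebraic sets by local approximation to Yomdin (1983). The Matérn lower bound combines Whitney's (1935) construction with the bump perturbations of Scarlett et al. (2017) and Shekhar and Javidi (2022).

## 2 Notation and Preliminaries

### 2.1 Problem statement

For a known $b\in\mathbb R^N$, consider
$$\min_{x\in\mathcal X}f(x)\quad\text{subject to}\quad G(x):=\max_{i\in[N]}\,(g_i(x)-b_i)\le0.\tag{1}$$
Write $g_0=f$. Let $\mathcal H$ be the reproducing kernel Hilbert space of a kernel $k$, and let $\phi(x)=k(x,\cdot)$.

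**Assumption 2.1.** $\mathcal X\subset\mathbb R^d$ is compact, $k(x,x)\le1$, and $\phi:\mathcal X\to\mathcal H$ is Hölder continuous.

**Assumption 2.2.** $\|g_i\|_{\mathcal H}\le B$ for $0\le i\le N$.

**Assumption 2.3.** Problem (1) is feasible, with solution $x^*$ and value $f^*$.

A query $x_t$ returns $g_i(x_t)+\xi_{i,t}$ for all $i$, with i.i.d. $\sigma$-sub-Gaussian noise.

**Remark.** Xu et al. take $b=0$. They do not assume Hölder continuity, which holds for all their example kernels. They also allow one kernel per function. Averaging the kernels reduces that case to ours, with information gain at most the sum of the individual gains.

### 2.2 Gaussian process surrogates

For a list $Y$ of queries, let $\mu_{i,Y}$ and $\sigma_Y$ be the posterior mean and standard deviation with regularization $1$. Let $\gamma_n$ be the maximum of $\frac12\log\det(I+\mathrm{Gram})$ over lists of $n$ points.

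**Lemma 2.4** (Vakili et al., 2021; Srinivas et al., 2012).

(i) Fix $x$, $i$ and a list $Y$ chosen independently of its noise. With probability at least $1-\delta'$,
$$|\mu_{i,Y}(x)-g_i(x)|\le\big(B+\sigma\sqrt{2\log(2/\delta')}\big)\sigma_Y(x).$$

(ii) Every sequence satisfies $\sum_{t\le n}\sigma^2_{x_{1:t-1}}(x_t)\le3\gamma_n$.

For a list $D$ and a scale $\tau=2^{-\ell}$, define a norm on $\mathcal H$ by
$$\|e\|_D^2=\min_a\Big\{|a|_2^2+\tau^{-2}\Big\|e-\sum_{z\in D}a_z\phi(z)\Big\|^2\Big\},\qquad w_D(x)=\|\phi(x)\|_D.\tag{2}$$
This norm is at most $\|e\|/\tau$ and decreases as $D$ grows. Querying each entry of $D$ exactly $\tau^{-2}$ times gives posterior standard deviation $\tau w_D$.

Call $z_1,\dots,z_n$ a *chain* if $w_{z_{1:j-1}}(z_j)>1$ for all $j$. A chain satisfies
$$2^n\le\prod_j\big(1+w^2_{z_{1:j-1}}(z_j)\big)=\det(I+\tau^{-2}\mathrm{Gram})\le\exp(2\gamma_{n/\tau^2}).\tag{3}$$

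### 2.3 Performance metric

We use
$$R_T=\sum_{t\le T}(f(x_t)-f^*),\qquad R_T^+=\sum_{t\le T}[f(x_t)-f^*]^+,\qquad V_T=\sum_{t\le T}[G(x_t)]^+.$$
The quantity $V_T$ bounds the cumulative violation of each constraint.

## 3 Algorithm

The inputs are $\delta\in(0,1)$ and two nondecreasing sequences:

- a bound $\Gamma_t\ge\max(1,\gamma_t)$ with $\Gamma_t=o(t)$;
- a polynomially bounded slack $L_\ell\ge4$ with $L_\ell\to\infty$ and $L_{\ell+1}/L_\ell\to1$, such as $4+\log\ell$.

For $\ell\ge1$ let $\tau_\ell=2^{-\ell}$. Fix a net $\mathcal X_\ell\subset\mathcal X$ with $\log|\mathcal X_\ell|=O(\ell)$, and a rounding map onto it with $\|\phi(x)-\phi([x]_\ell)\|\le\tau_\ell$. Let $U_\ell$ be the grid of step $B\tau_\ell$ on $[-B,B]$. With $C_0$ as in Appendix B, put
$$\beta_\ell=B+C_0\sqrt{\ell+\log(1/\delta)},\qquad \epsilon_\ell=2\beta_\ell L_\ell\tau_\ell,\qquad \Delta_\ell=L_\ell\epsilon_\ell,\qquad \epsilon_0=\Delta_0=B.$$
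Let $m_\ell$ be the least $m\ge1$ with $m>3\Gamma_{m4^\ell}$. By (3), chains at scale $\tau_\ell$ are shorter than $m_\ell$.

Two procedures are interleaved. Each uses only its own data and makes its choices by fixed rules.

**ELIM.** Set $A_0=\mathcal X$, $S_0=\emptyset$ and $\hat f_0=0$. Phase $\ell=1,2,\dots$ starts with an empty list $D$ at scale $\tau_\ell$.

1. While some $x\in S_{\ell-1}$ has $w_D(x)>1$, append it.
2. While some $x\in A_{\ell-1}$ has $w_D(x)>L_\ell$, append it. These entries are called *risky*.
3. Pad $D$ to length $m_\ell$ with a point of $S_{\ell-1}$, or of $A_{\ell-1}$ if $S_{\ell-1}$ is empty. Query each entry $4^\ell$ times.
4. From this phase's queries $Y$, set $\hat g_{i,\ell}(x)=\mu_{i,Y}([x]_\ell)$, $\hat f_\ell=\hat g_{0,\ell}$ and $\hat G_\ell=\max_{i\in[N]}(\hat g_{i,\ell}-b_i)$.
5. With $\min\emptyset=\infty$, set
$$S_\ell=\{x\in A_{\ell-1}:\hat G_\ell(x)\le-\epsilon_\ell\},$$
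$$A_\ell=\{x\in A_{\ell-1}:\hat G_\ell(x)\le\epsilon_\ell,\ \hat f_\ell(x)\le\min\nolimits_{S_\ell}\hat f_\ell+2\epsilon_\ell+\Delta_\ell\}.$$

**SWEEP.** Epoch $\ell=1,2,\dots$ ends after $n=2^{\ell-1}$ queries. It has filters $j=0,\dots,\ell$, each with an initially empty list $Y_j$ and a tolerance $\rho_j=\sqrt{3\Gamma_n2^{-j}}$. It examines the candidates $(u,x)\in U_\ell\times\mathcal X_\ell$ in a fixed order with $u$ nondecreasing. Each candidate visits the filters in order, and filter $j$ acts as follows.

1. While $\sigma_{Y_j}(x)>\rho_j$, query $x$ and append it to $Y_j$.
2. Reject the candidate if $\mu_{i,Y_j}(x)>b_i+\beta_\ell\rho_j+B\tau_\ell$ for some $0\le i\le N$, where $b_0=u$.

A candidate that passes every filter is queried until the epoch ends.

**Algorithm 1.** Give a query $x$ in phase $\ell$ of ELIM the price
$$\pi(x)=\big[\hat f_{\ell-1}(x)-\min\nolimits_{A_{\ell-1}}\hat f_{\ell-1}\big]^++2\epsilon_{\ell-1}.$$
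Let $\ell(n)$ be the phase of ELIM's $n$-th query, which is deterministic, and let $\mathsf{Bud}(t)=4\sum_{n\le t}\Delta_{\ell(n)-1}$. In round $t$, make ELIM's next query if the total price, including this query, is at most $\mathsf{Bud}(t)$. Otherwise make SWEEP's next query. Declare infeasibility if some $A_\ell$ is empty or an epoch rejects all its candidates.

## 4 Analysis

Proofs are in the appendices. We begin with the confidence bounds and the worst case.

**Lemma 4.1.** Under Assumptions 2.1 and 2.2, the following hold on an event $\mathcal E$ of probability at least $1-\delta$. For all $i$ and $\ell\ge1$, $|\hat g_{i,\ell}-g_i|\le\epsilon_\ell$ on $A_{\ell-1}$. Every posterior mean tested by filter $j$ in epoch $\ell$ has error at most $\beta_\ell\rho_j$.

**Theorem 4.2.** Let Assumptions 2.1–2.3 hold and put $\ell_T=1+\lfloor\log_2T\rfloor$. On $\mathcal E$, infeasibility is never declared, and for all $T$,
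$$\max(R_T^+,V_T)\le\mathcal R(T):=C\beta_{\ell_T}L_{\ell_T}^2\sqrt{T\Gamma_T}=\tilde O(\sqrt{T\Gamma_T}),$$
where $C$ is an absolute constant.

Define
$$v(s)=\min\{f(x):G(x)\le s\},\qquad Z(s,u)=\{x:G(x)\le s,\ f(x)\le u\}.$$
Call $b$ *calm* if $|v(s)-v(0)|\le\Lambda|s|$ near $s=0$ for some $\Lambda$.

**Lemma 4.3.** Suppose in addition that $b$ is calm. There are deterministic $t_0$ and $\ell_0$ such that, on $\mathcal E$, SWEEP is not used after round $t_0$, and for $\ell\ge\ell_0$,
$$A_\ell\subset Z\big(2\epsilon_\ell,f^*+\tfrac54\Delta_\ell\big),\qquad \emptyset\ne Z\big(-2\epsilon_\ell,f^*+\tfrac74\Delta_\ell\big)\subset S_\ell.\tag{4}$$
Hence, after a deterministic time, only risky entries can be infeasible.

We now state the main theorem. Let $r_*=(\nu+d)/(2\nu+d)$, the minimax regret exponent for the Matérn-$\nu$ kernel.

**Theorem 4.4.** Under Assumptions 2.1 and 2.2, fix any $f,g_1,\dots,g_N$. For Lebesgue-almost every $b$ that makes (1) feasible, there is a constant $C$, independent of $T$, such that the following hold with probability at least $1-\delta$, together with Theorem 4.2.

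**(a)** Let $\mathcal X=[0,1]^d$, and let $k$ be linear, squared exponential, or Matérn with $\nu>1$ and $\nu\ge d/2$. Then at most $C$ queries are ever infeasible, so $V_T=O(1)$.

**(b)** Let $\mathcal X=[0,1]^d$, let $k$ be Matérn with any $\nu>0$, and let $r\in[r_*,1)$. Take $L_\ell=4\ell^2$ and $\Gamma_t$ a large multiple of $t^{2r-1}\log(et)$. Then $R_T^+=\tilde O(T^r)$ and, for all $T$,
$$V_T\le C\,T^{(1-r)d/\nu}\log^q(eT),\qquad q=q(d,\nu).$$

**(c)** Let $\mathcal X$ and $k$ be arbitrary, with $\Gamma_t=O(\log^c(et))$. Take $L_\ell=4\ell^{c+2}$. Then at most $C$ queries are ever infeasible.

The table gives the resulting rates on the cube, with $L_\ell=4+\log\ell$ in the first three rows. It uses $\gamma_T=O(\log T)$ for the linear kernel and $\gamma_T=O(\log^{d+1}T)$ for the squared exponential kernel (Srinivas et al., 2012).

| Kernel | Xu et al., regret and violation | Our regret, every $b$ | Our violation, almost every $b$ |
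|---|---|---|---|
| Linear | $O(\sqrt T\log T)$ | $O(\sqrt T\log T\,(\log\log T)^2)$ | $O(1)$ |
| Squared exponential | $O(\sqrt T\log^{d+1}T)$ | $O(\sqrt T\log^{d/2+1}T\,(\log\log T)^2)$ | $O(1)$ |
| Matérn, $\nu>1$, $\nu\ge d/2$ | $\tilde O(T^{\frac{2\nu+3d}{4\nu+2d}})$ | $\tilde O(T^{\frac{\nu+d}{2\nu+d}})$ | $O(1)$ |
| Other Matérn | $\tilde O(T^{\frac{2\nu+3d}{4\nu+2d}})$ | $\tilde O(T^{\frac{\nu+d}{2\nu+d}})$ | $\tilde O(T^{\frac d{2\nu+d}})$ |

## 5 Lower Bounds

Let $N=1$ and let the noise be $\mathcal N(0,\sigma^2)$. An algorithm, which may depend on $T$ and $b$, is *$R$-reliable* if $\mathbb P(R_T\le R)\ge3/4$ on every feasible instance with threshold $b$ and norms at most $B$. Each theorem below uses one fixed pair $(f,g)$ for a whole interval of thresholds, so removing a null set does not help.

**Theorem 5.1.** Let $k$ be Matérn on $[0,1]^d$ with $\nu\le1$ or $\nu<d/2$. There are $f,g$ of norm at most $B$ and $c>0$ with the following property. For each $b\in[0,c)$ there is $c_b>0$ such that, whenever $T^{r_*}\le R\le c_bT$, every $R$-reliable algorithm run on $(f,g)$ satisfies
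$$\mathbb P\big(V_T\ge c_b(T/R)^{d/\nu}\big)\ge1/4.$$

So the range of $\nu$ in Theorem 4.4(a) is exact, endpoints included. Outside that range, part (b) is optimal up to logarithms for every $r$.

**Theorem 5.2.** For every $\alpha\in(0,1)$ there are a kernel on $[0,1]^2$ satisfying Assumption 2.1 with $\gamma_T=\tilde O(T^\alpha)$, functions $f,g$ of norm at most $B$, and $c>0$ with the following property. For each $b\in[0,c)$ and $q\ge0$, every $T^{(1+\alpha)/2}\log^qT$-reliable algorithm run on $(f,g)$ satisfies, for large $T$,
$$\mathbb P\big(V_T\ge T^{(1+\alpha)/2-o(1)}\big)\ge1/4.$$

## 6 Infeasibility Declaration

The algorithm retains CONFIG's ability to detect infeasibility.

**Corollary 6.1.** Let Assumptions 2.1 and 2.2 hold, and let $\min G=\epsilon>0$. On $\mathcal E$, infeasibility is declared by the first $T$ with $(1+\epsilon/(2B))\mathcal R(T)<T\epsilon$.

## 7 Conclusion

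At almost every threshold, near-minimax regret is compatible with bounded violation for a Matérn kernel exactly when $\nu>1$ and $\nu\ge d/2$. Otherwise, regret $T^r$ costs violation $\tilde\Theta(T^{(1-r)d/\nu})$.

There are limitations. The constant in Theorem 4.4 depends on the instance and can be very large. At exceptional thresholds, such as those encoding equality constraints, only Theorem 4.2 applies. For the linear kernel our regret bound exceeds CONFIG's by an arbitrarily slowly growing factor. We make no claim of computational efficiency.

## References

- Auer (2002). Using confidence bounds for exploitation-exploration trade-offs. *JMLR*.
- van den Dries (1998). *Tame Topology and O-minimal Structures*.
- Gangrade, Chen, Saligrama (2024). Safe linear bandits over unknown polytopes. arXiv:2209.13694.
- Guo, Zhu, Liu (2022). Rectified pessimistic-optimistic learning for stochastic continuum-armed bandit with constraints. arXiv:2211.14720.
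- Hajłasz, Korobkov, Kristensen (2017). A bridge between Dubovitskiĭ–Federer theorems and the coarea formula. arXiv:1603.05858.
- Korobkov, Kristensen (2014). On the Morse–Sard theorem for the sharp case of Sobolev mappings. *Indiana Univ. Math. J.* 63.
- Li, Scarlett (2022). Gaussian process bandit optimization with few batches. *AISTATS*.
- Losalka, Scarlett (2024). No-regret algorithms for safe Bayesian optimization with monotonicity constraints. arXiv:2406.03264.
- Ma, Scarlett (2026). A general $\tilde\Omega(\sqrt{T\gamma_T})$ lower bound for kernel bandits. arXiv:2610.11082.
- Russo, Van Roy (2013). Eluder dimension and the sample complexity of optimistic exploration. *NeurIPS*.
- Scarlett, Bogunovic, Cevher (2017). Lower bounds on regret for noisy Gaussian process bandit optimization. *COLT*.
- Shekhar, Javidi (2022). Instance-dependent regret analysis of kernelized bandits. arXiv:2203.06297.
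- Spingarn, Rockafellar (1979). The generic nature of optimality conditions in nonlinear programming. *Math. Oper. Res.*
- Srinivas, Krause, Kakade, Seeger (2012). Information-theoretic regret bounds for Gaussian process optimization in the bandit setting. *IEEE Trans. Inf. Theory*.
- Sui, Gotovos, Burdick, Krause (2015). Safe exploration for optimization with Gaussian processes. *ICML*.
- Vakili, Bouziani, Jalali, Bernacchia, Shiu (2021). Optimal order simple regret for Gaussian process bandits. *NeurIPS*.
- Valko, Korda, Munos, Flaounas, Cristianini (2013). Finite-time analysis of kernelised contextual bandits. *UAI*.
- Wendland (2005). *Scattered Data Approximation*.
- Whitney (1935). A function not constant on a connected set of critical points. *Duke Math. J.*
- Wu, Shariff, Lattimore, Szepesvári (2016). Conservative bandits. *ICML*.
- Xu, Jiang, Svetozarevic, Jones (2023). Constrained efficient global optimization of expensive black-box functions. *ICML*; arXiv:2211.00162.
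- Yomdin (1983). The geometry of critical and near-critical values of differentiable mappings. *Math. Ann.*
- Zhou, Ji (2022). On kernelized multi-armed bandits with constraints. arXiv:2203.15589.

## A Properties of the kernel functions

We normalize the linear kernel on the cube as $x^\top y/d$. The Matérn kernel has spectral density $\hat k(\omega)\asymp(1+|\omega|^2)^{-\nu-d/2}$. Its space on $\mathbb R^d$ is the Sobolev space $H^{\nu+d/2}$ with an equivalent norm, and its space on a subset consists of restrictions (Wendland, 2005, Ch. 10). For stationary kernels, identify $\phi(x)$ with $e^{i\omega\cdot x}\in L^2(\hat k\,d\omega)$, viewed as a real Hilbert space.

**(K1)** *For the linear, squared exponential and Matérn ($\nu>1$) kernels, members of $\mathcal H$ are $C^1$, and for some $a>1$,*
$$\|\phi(x)-2\phi(x+y)+\phi(x+2y)\|\le C|y|^a.$$

For the linear kernel the left side vanishes. Otherwise its square is $\int|1-e^{i\omega\cdot y}|^4\hat k\le16|y|^{2a}\int|\omega|^{2a}\hat k$. This is finite for $1<a<\min(\nu,2)$, reading $\nu=\infty$ for the squared exponential kernel. Differentiability follows from Sobolev embedding.

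**(K2)** *For a Matérn kernel and a cube $Q\subset\mathcal X$ of side $h\le1$, there is a polynomial map $\psi:\mathbb R^d\to\mathcal H$ of degree at most $\lfloor\nu\rfloor$ with $\|\phi-\psi\|\le Ch^\nu$ on $Q$.*

For $|\omega|\le1/h$, replace $e^{i\omega\cdot x}$ by its Taylor polynomial at the center of $Q$. For other $\omega$ replace it by $0$, and then project onto $\mathcal H$. The squared error is at most
$$C\int_{|\omega|\le1/h}(h|\omega|)^{2\lfloor\nu\rfloor+2}\hat k+\int_{|\omega|>1/h}\hat k=O(h^{2\nu}).$$
The range of $\psi$ lies in a subspace of dimension $n_0=n_0(d,\nu)$.

**(K3)** *If $n$ vectors of norm at most $2$ lie within distance $\rho$ of an $n_0$-dimensional subspace, then*
$$\log\det(I+\tau^{-2}\mathrm{Gram})\le n_0\log(1+4n\tau^{-2})+n\rho^2\tau^{-2}.$$

To see this, split the Gram matrix along the subspace and its complement, and use the subadditivity of $\log\det(I+\cdot)$. Summing (K3) over cubes of side $h\asymp t^{-1/(2\nu+d)}$, with $\tau=1$, recovers the known Matérn bound $\gamma_t=O(t^{d/(2\nu+d)}\log(et))$. So the choice of $\Gamma_t$ in Theorem 4.4(b) is admissible.

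## B Proof of Lemma 4.1

Since the noise is i.i.d., we may give each phase, and each filter of each epoch, its own independent noise sequence. Choose $C_0$ so that Lemma 2.4(i), with multiplier $\beta_\ell$, fails with probability at most
$$\frac{\delta\,2^{-\ell-1}}{(N+1)(\ell+1)|\mathcal X_\ell||U_\ell|}.$$

Given the earlier phases, the design of phase $\ell$ is fixed. Apply Lemma 2.4(i) at all points of $\mathcal X_\ell$. For $x\in A_{\ell-1}$ we have $w_D([x]_\ell)\le L_\ell+1$. The error at $x$ is therefore at most $\beta_\ell\tau_\ell(L_\ell+1)+B\tau_\ell\le\epsilon_\ell$.

For an epoch, consider a virtual run that sends every candidate through the filters, with no time limit and no stop on acceptance. This run is finite, since $m$ queries at $x$ make the posterior variance there at most $1/m$. The real filters execute an initial segment of it.

By induction on $j$, the list of candidates reaching filter $j$ in the virtual run depends only on the noise of filters $0,\dots,j-1$. Posterior variances do not depend on observed values, so the same is true of all queries of filter $j$. Condition on that noise and apply Lemma 2.4(i) to each test. A union bound over phases and epochs completes the proof. ∎

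## C Proof of Theorem 4.2 and Corollary 6.1

Work on $\mathcal E$. Any single query has regret and violation at most $2B$, by comparison with $x^*$.

**ELIM.** Points of $S_\ell$ are feasible, so $\min_{S_\ell}\hat f_\ell\ge f^*-\epsilon_\ell$. Induction on $\ell$ gives
$$A_\ell\supset Z\big(0,f^*+\min\nolimits_{1\le j\le\ell}\Delta_j\big)\ni x^*.\tag{5}$$
Thus a query $x$ of phase $\ell$ has $[f(x)-f^*]^+\le\pi(x)$ and $G(x)\le2\epsilon_{\ell-1}$. So ELIM contributes at most $\mathsf{Bud}(T)$ to each of $R_T^+$ and $V_T$.

Suppose ELIM's first $T$ queries touch $m\ge2$ entries of phase $\ell$. Then $(m-1)4^\ell\le T$ and $m-1<m_\ell$, so $m-1\le3\Gamma_T$. Hence at most $4^{\ell+1}\Gamma_T$ of these queries lie in phase $\ell$, and
$$\mathsf{Bud}(T)\le16\beta_{\ell_T}L_{\ell_T}^2\sum_\ell2^{-\ell}\min(4^{\ell+1}\Gamma_T,T)=O\big(\beta_{\ell_T}L_{\ell_T}^2\sqrt{T\Gamma_T}\big).$$

**SWEEP.** Let $u^*$ be the least grid value that is at least $f^*$. The candidate $(u^*,[x^*]_\ell)$ is never rejected, so every examined candidate has $u\le f^*+B\tau_\ell$. A candidate that passed filter $j$ therefore has regret and violation at most $2\beta_\ell\rho_j+2B\tau_\ell$.

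By Lemma 2.4(ii), filter $j$ makes at most $2^j$ queries in the epoch. Counting the accepted candidate as level $\ell+1$, an epoch of length $n$ costs at most
$$2B+2B\tau_\ell n+\sum_{j=1}^{\ell+1}2^j\cdot2\beta_\ell\rho_{j-1}=O(\beta_\ell\sqrt{n\Gamma_n}).$$
Only epochs with $n\le T$ have started. Summing over them proves the theorem.

If $\min G=\epsilon>0$, the bounds on violation remain valid until infeasibility is declared, with the trivial bound $2B$ replaced by $2B+\epsilon$. Until then, $T\epsilon\le V_T\le(1+\epsilon/(2B))\mathcal R(T)$. This proves the corollary. ∎

## D Proof of Lemma 4.3

We have $\Delta_{\ell-1}/\Delta_\ell\to2$ and $\epsilon_\ell/\Delta_\ell\to0$. For large $\ell$, (5) gives $A_{\ell-1}\supset Z(0,f^*+\frac74\Delta_\ell)$, and the second inclusion in (4) follows.

By calmness, some point has $G\le-2\epsilon_\ell$ and $f\le f^*+2\Lambda\epsilon_\ell$. For large $\ell$ it lies in $Z(-2\epsilon_\ell,f^*+\frac74\Delta_\ell)\subset S_\ell$. Hence $f\le f^*+\Delta_\ell+(2\Lambda+4)\epsilon_\ell$ on $A_\ell$, which gives the first inclusion.

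Calmness also gives $\min_{A_\ell}\hat f_\ell\ge v(2\epsilon_\ell)-\epsilon_\ell\ge f^*-(2\Lambda+1)\epsilon_\ell$. Queries of phase $\ell+1$ lie in $A_{\ell-1}$. For large $\ell$, their prices are therefore at most
$$\tfrac54\Delta_{\ell-1}+(2\Lambda+4)\epsilon_\ell\le3\Delta_\ell.$$
Earlier prices are at most $2B+4\sup_j\epsilon_j$. So the first $n$ prices sum to at most $C'+\frac34\mathsf{Bud}(n)$, with $C'$ deterministic.

In round $t$, the pending query has index $n\le t$. It is affordable once $\mathsf{Bud}(t)\ge4C'$, and $\mathsf{Bud}(t)\to\infty$. Finally, for $\ell\ge\ell_0$, entries of phase $\ell+1$ that are not risky lie in $S_\ell$ and are feasible. ∎

## E Proof of Theorem 4.4(a)

Call $b$ *regular* if for every $x$ with $G(x)=0$ there is $y\in\mathcal X$ such that $\nabla g_i(x)\cdot(y-x)<0$ for all active constraints $i$.

**Step 1: almost every $b$ is regular.** We use the following case of the theorem of Korobkov and Kristensen (2014); see also Hajłasz et al. (2017, Theorems 4.1–4.2 and Remark 1.2).

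> Let $n<m$ and $j=m-n+1$. If a $C^1$ map $\mathbb R^m\to\mathbb R^n$ is locally in $W^{j,p}$ for some $p>m/j$, then its critical values form a null set.

Take a relatively open face $F$ of the cube, of dimension $m\le d$, and a set $I\subset[N]$ of size $n\ge1$. The Matérn kernel restricts to a Matérn-$\nu$ kernel on the affine hull of $F$. So the restriction of $(g_i)_{i\in I}$ lies in $H^{\nu+m/2}\subset H^m$.

If $n<m$, Sobolev embedding puts this restriction in $W^{j,p}_{\rm loc}$ whenever $1/p>j/m-1/2$, so the quoted theorem applies. If $n\ge m$, or for the two smooth kernels, the classical Sard theorem applies.

Thus for almost every $b$, no $b_I$ is a critical value on any face. At a point $x\in F$ with active set $I$, some direction $e$ tangent to $F$ then has $\nabla g_i(x)\cdot e=-1$ for all $i\in I$. Take $y=x+te$ with $t>0$ small.

**Step 2: uniform descent.** Let $b$ be regular. There are $\kappa,\theta_0\in(0,1)$ such that each $x$ with $|G(x)|\le\theta_0$ has a $y\in\mathcal X$ with
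$$G(x+\theta(y-x))\le G(x)-\kappa\theta\qquad(0\le\theta\le\theta_0).\tag{6}$$
Indeed, near a zero of $G$, only the constraints active at that zero can attain the maximum, and one $y$ works by continuity of the gradients. Finitely many such neighborhoods cover the compact set $\{G=0\}$. They also cover $\{|G|\le\theta_0\}$ for small $\theta_0$.

Since $f$ is Lipschitz, (6) implies calmness. For small $s>0$, move a minimizer for $v(s)$ by $\theta=s/\kappa$ if it is infeasible. For small $s<0$, move $x^*$ by $\theta=|s|/\kappa$ if $G(x^*)>s$.

**Step 3: late phases have no risky entries.** Let $\ell$ be large, let $x\in A_\ell$, and let $D$ be the list after step 1 of phase $\ell+1$. If $G(x)\le-2\epsilon_\ell$, then $x\in S_\ell$ by (4), so $w_D(x)\le1$.

Otherwise $|G(x)|\le2\epsilon_\ell$. Let $x'$ and $x''$ be the points of (6) with $\theta=4\epsilon_\ell/\kappa$ and $\theta=8\epsilon_\ell/\kappa$. Both have $G\le-2\epsilon_\ell$ and $f\le f(x)+O(\epsilon_\ell)$, so both lie in $S_\ell$ by (4). By (K1),
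$$w_D(x)\le2w_D(x')+w_D(x'')+O(\epsilon_\ell^a/\tau_{\ell+1})\le3+o(1)\le L_{\ell+1}.$$
Lemma 4.3 completes the proof. ∎

Steps 2 and 3 do not use $\nu\ge d/2$. They give bounded violation at any regular threshold whenever $\nu>1$.

## F Proof of Theorem 4.4(b) and (c)

### F.1 Reduction to a planar set

For each $\ell$, the sets $A_\ell,S_\ell$ range over a finite collection, and the trajectory is a Borel function of $b$ and the noise. So the thresholds at which the conclusion holds form a Borel set. By Fubini's theorem, it suffices to fix $b$ and treat the thresholds $b+s\mathbf 1$ for almost every $s>\min G$. Below, $G$, $v$ and $Z$ refer to the fixed $b$.

On $[\min G,\infty)$ the function $v$ is bounded and nonincreasing, hence differentiable almost everywhere. So almost every $s>\min G$ belongs, for some integer $\Lambda$, to
$$E_\Lambda=\{s>\min G:\ |v(s')-v(s)|\le\Lambda|s'-s|\text{ for all }s'\ge\min G\}.$$
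The corresponding thresholds are calm.

Consider phase $\ell+1$, and write $\tau=\tau_{\ell+1}$, $L=L_{\ell+1}$, $\eta=3\epsilon_\ell$ and $\Delta=\Delta_\ell$. Take $Q\subset\mathcal X$ and $\psi:Q\to\mathcal H$ with $\|\phi-\psi\|\le\tau/L$ on $Q$. Suppose that chains in $Q$, defined with $\psi$ in place of $\phi$, are shorter than some $m\le L^2/4$.

Define $\tilde Z(s,u)\subset Q$ like $Z(s,u)$, with each $g_i$ replaced by $\langle g_i,\psi(\cdot)\rangle$. This changes function values by at most $B\tau/L\le\epsilon_\ell$. Say that a set *spans* $x$ if finitely many of its points $z$ satisfy
$$\Big\|\psi(x)-\sum_z a_z\psi(z)\Big\|\le\tau\quad\text{for some coefficients with}\quad\sum_z|a_z|\le L/2.$$
Let
$$\mathcal F_Q=\big\{(s,u):\text{ some point of }\tilde Z(s+\eta,u+\tfrac43\Delta)\text{ is not spanned by }\tilde Z(s-\eta,u+\tfrac53\Delta)\big\}.$$
This set is deterministic.

**Claim 1.** *Let $s\in E_\Lambda$ and let $\ell$ be large. If $(s,v(s))\notin\mathcal F_Q$, then on $\mathcal E$, phase $\ell+1$ at threshold $b+s\mathbf 1$ has no risky entry in $Q$.*

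Once $\epsilon_\ell\le\Delta/12$, (4) gives
$$A_\ell\cap Q\subset\tilde Z(s+\eta,v(s)+\tfrac43\Delta),\qquad \tilde Z(s-\eta,v(s)+\tfrac53\Delta)\subset S_\ell.$$
So $S_\ell\cap Q$ spans every $x\in A_\ell\cap Q$. Replacing $\psi$ by $\phi$ raises the residual to at most $\tau+(1+L/2)\tau/L\le2\tau$. After step 1 of the phase, therefore, $w_D(x)\le L/2+2\le L$.

**Claim 2.** *$\mathcal F_Q$ does not contain $m$ points whose $s$-coordinates are pairwise at least $2\eta$ apart and whose $u$-coordinates lie in an interval of length $\Delta/3$.*

Suppose it does. Order the points $(s_j,u_j)$ by increasing $s_j$, and choose an unspanned point $x_j$ for each. For $i<j$ we have $x_i\in\tilde Z(s_j-\eta,u_j+\frac53\Delta)$. So no $x_j$ is spanned by its predecessors.

However, $x_1,\dots,x_m$ is not a chain for $\psi$. By (2), some $\psi(x_j)$ is within $\tau$ of a combination of its predecessors with $|a|_2\le1$. Then $|a|_1\le\sqrt m\le L/2$, a contradiction.

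### F.2 Part (c)

Take $Q=\mathcal X$, $\psi=\phi$ and $m=m_{\ell+1}=O(\ell^c)$. Then $m\le L^2/4$ for large $\ell$.

Cover $[-B,B]$ by $O(1/\Delta)$ intervals $J$ of length $\Delta/3$. By Claim 2, the values $s$ with $(s,v(s))\in\mathcal F_Q$ and $v(s)\in J$ are covered by $m$ intervals of length $4\eta$. The total length over all $J$ is
$$O(m\eta/\Delta)=O(\ell^c/L_\ell)=O(\ell^{-2}).$$
By the Borel–Cantelli lemma, almost every $s$ is covered for only finitely many $\ell$. Claim 1 and Lemma 4.3 finish the proof. ∎

### F.3 Part (b)

Using (K2), divide $\mathcal X$ into $O((L/\tau)^{d/\nu})$ cubes $Q$, each with a polynomial map $\psi$ within $\tau/L$ of $\phi$. By (3) and (K3), a chain of length $n$ in one cube, for either $\phi$ or $\psi$, satisfies
$$n\log2\le n_0\log(1+4n\tau^{-2})+n/16.$$
So both kinds of chain are shorter than some $m=O(\ell)$, and $m\le L^2/4$ for large $\ell$. The risky entries in a cube form a chain, so there are fewer than $m$ of them.

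**The sets $\mathcal F_Q$ have bounded complexity.** By Carathéodory's theorem, spanning needs at most $n_0+1$ points. Thus all the sets $\mathcal F_Q$ are defined by one first-order formula over the reals. Its parameters are the polynomial coefficients, the corners of $Q$, and $b,\tau,L,\eta,\Delta$.

By the Tarski–Seidenberg theorem and the cell decomposition and monotonicity theorems with parameters (van den Dries, 1998, Chs. 2–3), each $\mathcal F_Q$ is a union of at most $C(d,\nu,N)$ pieces of the following types:

- a subset of a vertical line;
- the graph of a continuous monotone function on an open interval;
- a band $\{\xi_1(s)<u<\xi_2(s)\}$ over an open interval, where $\xi_1<\xi_2$ are continuous and monotone, or infinite.

**Claim 3.** *Fix $\Lambda$ and let $\ell$ be large. If $s<s'$ lie in $E_\Lambda$, and $(s,v(s))$ and $(s',v(s'))$ lie in the same piece, then $s'-s<2m\eta$.*

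We first join the two points, within the piece, by the graph of a nonincreasing function $\zeta$. For a graph this is immediate, since $v(s)\ge v(s')$.

For a band, choose $\iota>0$ so that $\xi_1+\iota\le\xi_2-\iota$ on $[s,s']$ and both points lie between these two curves. Let $\lambda$ be the affine function joining the points, and let $\zeta$ be $\lambda$ clipped to $[\xi_1+\iota,\xi_2-\iota]$. If $\xi_1$ is nondecreasing, then $\xi_1+\iota\le v(s')\le\lambda$, so it never clips. If $\xi_2$ is nondecreasing, then $\xi_2-\iota\ge v(s)\ge\lambda$, so it never clips either. Hence $\zeta$ is built from nonincreasing functions by maxima and minima, and is nonincreasing.

Suppose now that $s'-s\ge2m\eta$. Cut $[s,s']$ into equal parts with length in $[2m\eta,4m\eta)$. The total drop of $\zeta$ is at most $\Lambda(s'-s)$, so on some part it drops by at most $4\Lambda m\eta$. This is at most $\Delta/3$ for large $\ell$, because $m\eta/\Delta=O(1/\ell)$. That part contradicts Claim 2, which proves Claim 3.

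**Counting.** By Claim 3, for each cube the set $\{s\in E_\Lambda:(s,v(s))\in\mathcal F_Q\}$ is covered by $O(1)$ intervals of length $2m\eta$. Let $M_\ell(s)$ count the intervals, over all cubes, that contain $s$. Then
$$\int M_\ell(s)\,ds=O\big(m\eta(L/\tau)^{d/\nu}\big)\le\mathrm{poly}(\ell)\,2^{\ell(d/\nu-1)}.$$
By Markov's inequality and the Borel–Cantelli lemma, almost every $s$ satisfies $M_\ell(s)\le\ell^2\int M_\ell$ for all large $\ell$. For such $s\in E_\Lambda$, Claim 1 bounds the violation in phase $\ell+1$ by
$$M_\ell(s)\cdot m\cdot4^{\ell+1}\cdot2\epsilon_\ell\le\mathrm{poly}(\ell)\,2^{\ell d/\nu}.$$
The degree of the polynomial depends only on $d$ and $\nu$.

If this phase has started by round $T$, then $n=m_\ell4^\ell\le T$. Also $n>4^\ell\Gamma_n\ge4^\ell n^{2r-1}$, so $2^\ell\le T^{1-r}$. Summing over phases and applying Lemma 4.3 proves the violation bound. The regret bound is Theorem 4.2. ∎

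## G Proof of Theorems 5.1 and 5.2

**Lemma G.1.** Let $f=-g$, where $\|g\|\le B/2$ and $g$ attains the value $b$. Let $\eta\ge3R/T$ and $0<W\le R$. Suppose $q_1,\dots,q_M$ have norm at most $B/2$, each $q_a$ has a point $z_a$ with $\eta\le g(z_a)-b\le q_a(z_a)$, and
$$\frac1M\sum_aq_a(x)^2\le\frac{\sigma^2}8\left(\frac{[g(x)-b]^+}W+\frac{[b-g(x)]^+}{2R}\right)\quad\text{for all }x.\tag{7}$$
Then every $R$-reliable algorithm has $\mathbb P(V_T>W)\ge1/4$ on $(f,g)$.

*Proof.* Throughout, compute $V_T$ and $V_T^-=\sum_t[b-g(x_t)]^+$ with the original $g$. Let $E=\{V_T>W\text{ or }V_T^->2R\}$.

On the instance $(f,g-q_a)$, with law $\mathbb P_a$, the point $z_a$ is feasible and has value at most $-b-\eta$. The regret there is at least $T\eta-V_T\ge3R-V_T$. Reliability gives $\mathbb P_a(E)\ge3/4$.

Stop the run as soon as a chosen query makes $E$ occur, before observing its outcome. The stopped history determines $E$. The divergence from $\mathbb P$ to $\mathbb P_a$ on this history is $\mathbb E\sum_tq_a(x_t)^2/(2\sigma^2)$, summed over the observed queries. By (7), its average over $a$ is at most $1/8$. Pinsker's inequality, applied to the best $a$, gives $\mathbb P(E)\ge1/2$.

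On $(f,g)$ we have $R_T=V_T^--V_T$. So $E\cap\{R_T\le R\}$ implies $V_T>W$, and this event has probability at least $1/4$. ∎

### G.1 Theorem 5.1

Put $\eta=3R/T$. Let $\varphi$ be smooth and supported in $(-\frac12,\frac12)^d$, with $0\le\varphi\le\varphi(0)=1$. Sobolev scaling gives $\|\varphi(\cdot/h)\|\le Ch^{-\nu}$ for $h\le1$. Hence $2\eta\varphi((\cdot-z)/h)$ has norm at most $B/2$ when $h=C_1\eta^{1/\nu}$, for a suitable $C_1$ and small $\eta$.

We construct $g$ with $\|g\|\le B/2$, attaining every $b\in[0,c)$, such that for small $\eta$,
$$\{\eta\le g-b\le2\eta\}\text{ contains }M\ge c'\eta^{1-d/\nu}\text{ disjoint open cubes of side }h.\tag{8}$$
Given (8), place one bump $q_a$ in each cube. Then (7) holds with $W=\min(R,\sigma^2M/(32\eta))$. Since $R\ge T^{r_*}$ implies $R\ge(T/R)^{d/\nu}$, Lemma G.1 proves the theorem.

**Case $\nu\le1$.** Take $g(x)=cx_1$, with $c\le1/C_1$ small enough for the norm bound. The set in (8) is a slab of width $\eta/c\ge h$. It contains a constant times $\eta h^{-d}$ disjoint cubes, as required.

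**Case $\nu<d/2$.** Let $a_n=2^{-n-1}(n+2)/(n+1)$, and let generation $0$ be the unit cube. Split each cube of generation $n-1$ into $2^d$ equal parts. In each part keep the concentric cube $Q$ of side $a_n$, and label these children $j(Q)=0,\dots,2^d-1$.

The margin around $Q$ within its part is $2^{-n-2}/(n(n+1))$. So there is a smooth cutoff $0\le\chi_Q\le1$, equal to $1$ on $Q$ and supported inside that part, whose derivatives of order $p$ are $O((2^nn^2)^p)$. Put
$$u_n=2^{-dn}\sum_{Q\text{ in generation }n}j(Q)\chi_Q,\qquad g=c\sum_{n\ge1}u_n.$$
We have $\|u_n\|_{H^p}=O(2^{-dn}(2^nn^2)^p)$ for integer $p$, and by interpolation for real $p\ge0$. These norms are summable at $p=\nu+d/2<d$. Thus $\|g\|\le B/2$ for small $c$.

Consider a generation-$n$ cube whose successive labels are $j_1,\dots,j_n$. On it, $g/c$ takes values in $\sum_{i\le n}j_i2^{-di}+[0,2^{-dn}]$. Every $2^d$-adic subinterval of $[0,1]$ of length $2^{-dn}$ arises in this way. Since $g$ is continuous and vanishes on the boundary of $\mathcal X$, it attains every $b\in[0,c)$.

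Take the least $n$ with $c2^{-dn}\le\eta/2$. If $b+2\eta\le c$, then $g$ maps some generation-$n$ cube into $[b+\eta,b+2\eta]$. This cube has side at least $2^{-n-1}\asymp\eta^{1/d}$, which exceeds $h$ for small $\eta$. This gives (8). ∎

### G.2 Theorem 5.2

**The kernel.** Let $p=2\alpha/(1-\alpha)$, $K_j=\lceil2^{\sqrt j}\rceil$ and $M_j=\lceil2^{pj}/K_j\rceil$. There are unit vectors $e_{j,1},\dots,e_{j,2^j}\in\mathbb R^{2K_j}$ with
$$\langle e_{j,i},e_{j,i'}\rangle=0\quad(0<|i-i'|\le K_j),\qquad \langle e_{j,i},e_{j,i'}\rangle^2\le Cj/K_j\quad(i\ne i').$$
To obtain them, draw each vector uniformly from the unit sphere orthogonal to its at most $K_j$ immediate predecessors. Concentration on the sphere and a union bound over fewer than $4^j$ pairs give the second property with positive probability.

Let $\mathsf t_{n,i}$ be the tent function of height $1$ on $[(i-1)/n,i/n]$, and let $\mathbf e_a$ be the standard basis of $\mathbb R^{M_j}$. Define
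$$\phi_j(x)=\sum_{i,a}\mathsf t_{2^j,i}(x_1)\,\mathsf t_{M_j,a}(x_2)\,e_{j,i}\otimes\mathbf e_a,\qquad k(x,x')=\tfrac12x_1x_1'+\sum_{j\ge1}4^{-j}\langle\phi_j(x),\phi_j(x')\rangle.$$
Each $\phi_j$ has norm at most $1$ and Lipschitz constant $2^{O(j)}$, so Assumption 2.1 holds. The first $J$ scales have total dimension $O(2^{pJ})$. By (K3), $\gamma_T=O(2^{pJ}\log T+T4^{-J})$. Taking $2^J\asymp T^{1/(2+p)}$ gives $\gamma_T=O(T^\alpha\log T)$.

**The alternatives.** Let $c=B/6$, $g=cx_1$, $f=-g$ and $R=T^{(1+\alpha)/2}\log^qT$. Take the largest $j$ with $\eta:=c2^{-j}\ge3R/T$, and write $K=K_j$, $M=M_j$. For large $T$, some tent $\mathsf t_{2^j,i}$ is supported where $\eta\le g-b\le3\eta$. Put
$$q_a=3\eta\,\langle\phi_j(\cdot),e_{j,i}\otimes\mathbf e_a\rangle,\qquad a=1,\dots,M.$$
Then $\|q_a\|\le3\eta2^j=B/2$, and $q_a=3\eta$ at the joint peak $z_a$ of its two tents.

If $x_1$ lies in the support of tent $i'$, there are three cases.

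- If $i'\ge i$, then $\sum_aq_a^2\le9\eta^2$ and $g-b\ge\eta$.
- If $i-K\le i'<i$, then all $q_a$ vanish.
- If $i'<i-K$, then $\sum_aq_a^2\le9Cj\eta^2/K$ and $b-g\ge(K-2)\eta$.

Thus (7) holds with $W=\min(R,\sigma^2M/(72\eta))$, provided that
$$K-2\ge\frac{144\,C\,j\,R\,\eta}{\sigma^2KM}.$$
We have $KM\ge2^{pj}\asymp\eta^{-p}$, $R\asymp T\eta$ and $\eta\asymp T^{-1/(2+p)}\log^qT$. So the right side is $O(jT\eta^{2+p})$, which is polylogarithmic in $T$, whereas $K=2^{\Theta(\sqrt{\log T})}$. The condition therefore holds for large $T$.

Finally, $W=\eta^{-1-p}T^{-o(1)}=T^{(1+\alpha)/2-o(1)}$, and Lemma G.1 completes the proof. ∎
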